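# One Integration by Parts for the Asymptotics of the Two-Stage Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the Two-Stage (TS) estimator with quantile compression is strongly consistent and asymptotically normal, which is the main result of Lakshminarayanan and Rojas. Both properties follow from one integration by parts on a simplex. The proof needs no concentration inequality, law of large numbers or central limit theorem, and it treats vector parameters directly. Two examples show that the original statements need correction: the covariance must include the correlations between quantiles, and consistency requires a condition that is used in the original proof but omitted from the theorem.

*Key words:* Two-Stage estimator, Sample quantiles, Stein identity, Large sample theory.

## 1 Introduction

When a system can be simulated, an estimator of its parameters can be learned from synthetic data. The TS method of Garatti and Bittanti [5] does this by reducing each simulated record to a few statistics and regressing the parameter on them. Lakshminarayanan and Rojas [8] studied the case in which the statistics are sample quantiles and the regression is linear in a fixed feature map. Their main result is that the estimator is strongly consistent and asymptotically normal [8, Theorems 2 and 3].

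The difficulty lies in the sample quantiles, whose joint normal limit is classical. It has been derived by expanding their density [9], by converting quantiles into counts [6, 14], and by representing uniform order statistics as ratios of sums of exponential variables [3, Ch. 13]. The last two routes are the shortest that we know. Both reduce the problem to the multivariate central limit theorem (CLT), and both leave almost sure convergence to a separate argument, such as the strong law or Hoeffding's inequality [11, Sec. 2.3]. We assume none of these results. The contributions of this note are:

- We derive both limits of the sample quantiles from one finite-sample identity, by substituting the functions $w$, $w^3$ and $e^{\mathrm itw}$.
- We remove the averaging over training parameters: for long records, finitely many of them already determine the limiting regression coefficient.
- We correct the covariance and the consistency hypothesis of [8], and show that both corrections are needed.

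The tools come from Stein's method, and we claim only their use for this theorem. Our identity is a form of the Stein identity for the Dirichlet law; see [2] for the beta case, [4] for the Dirichlet case, and [10] for related divergence calculations. Deducing normality from a nearly constant Stein kernel is an idea found in [1, 12]. The use of a differential equation for the characteristic function follows Tikhomirov [13].

Section 2 describes the estimator, and Section 3 states the results. Section 4 contains the two examples, and Section 5 concludes. The proofs are in Appendix A.

**Notation.** Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\nabla\boldsymbol J$ is the Jacobian of $\boldsymbol J$. The $r$th smallest entry of $\boldsymbol y$ is $y_{(r)}$. Scalar functions act on vectors entrywise. We write
$$
\kappa(s,t)=\min(s,t)-st,\qquad \boldsymbol K(\boldsymbol v)=\big[\kappa(v_k,v_l)\big]_{k,l=1}^n .
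$$
Thus $\boldsymbol K(\boldsymbol v)$ is the covariance matrix of the indicators $\mathbf 1\{U\le v_k\}$ when $U$ is uniform on $(0,1)$.

## 2 Overview of the Estimator

### 2.1 Problem setup

For each $\boldsymbol\theta\in\Theta\subseteq\mathbb R^d$ and each $N$, a simulator $\mathcal M(\boldsymbol\theta)$ returns a record $\boldsymbol y_N^{(\boldsymbol\theta)}\in\mathbb R^N$. We wish to recover $\boldsymbol\theta_0$ from a record $\boldsymbol y_N^{(0)}$ of $\mathcal M(\boldsymbol\theta_0)$. All records are defined on one probability space. Records of different lengths may be nested or generated afresh.

### 2.2 The two stages and their limit

Fix $n$ and the levels $\gamma_k=k/(n+1)$, $k=1,\dots,n$. For $N\ge n+1$, put $r_k=\lfloor\gamma_kN\rfloor$. The first stage is
$$
\boldsymbol h_N(\boldsymbol y)=(y_{(r_1)},\dots,y_{(r_n)})^\top .
$$

The second stage uses a continuously differentiable feature map $\boldsymbol J:\mathbb R^n\to\mathbb R^p$. Draw $\tilde{\boldsymbol\theta}_1,\tilde{\boldsymbol\theta}_2,\dots$ independently from a prior $\pi$, simulate $\boldsymbol y_N^{(i)}$ from $\mathcal M(\tilde{\boldsymbol\theta}_i)$, and choose
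$$
\hat{\boldsymbol\beta}_{m,N}\in\underset{\boldsymbol\beta\in\mathbb R^{p\times d}}{\operatorname{arg\,min}}\ \sum_{i=1}^m\big\|\tilde{\boldsymbol\theta}_i-\boldsymbol\beta^\top\boldsymbol J(\boldsymbol h_N(\boldsymbol y_N^{(i)}))\big\|^2 .
$$
As in [8], the results concern the estimate obtained after taking the training limits:
$$
\bar{\boldsymbol\theta}_0=\bar{\boldsymbol\beta}^\top\boldsymbol J(\boldsymbol h_N(\boldsymbol y_N^{(0)})),\qquad
\bar{\boldsymbol\beta}=\lim_{m\to\infty}\lim_{N\to\infty}\hat{\boldsymbol\beta}_{m,N}.
$$
This is also the quantity denoted by $\hat\theta_0$ in Theorem 3 of [8]; see Appendix A.4 there.

## 3 Asymptotic Analysis

### 3.1 Main assumptions

**Assumption 1.** For each $\boldsymbol\theta\in\Theta$ and each $N$, the entries of $\boldsymbol y_N^{(\boldsymbol\theta)}$ are i.i.d. with a continuous distribution function $F_{\boldsymbol\theta}$. Moreover, $\boldsymbol\theta_0\in\Theta$.

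Let $q_{\boldsymbol\theta}(u)=\inf\{x:F_{\boldsymbol\theta}(x)\ge u\}$ for $0<u<1$. Put $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)^\top$ and $\boldsymbol h^{(\boldsymbol\theta)}=q_{\boldsymbol\theta}(\boldsymbol\gamma)$.

**Assumption 2.** Some $\boldsymbol\beta^*\in\mathbb R^{p\times d}$ satisfies $\boldsymbol\beta^{*\top}\boldsymbol J(\boldsymbol h^{(\boldsymbol\theta)})=\boldsymbol\theta$ throughout $\Theta$.

**Assumption 3.** The matrix $\mathbb E_{\boldsymbol\theta\sim\pi}[\boldsymbol J(\boldsymbol h^{(\boldsymbol\theta)})\boldsymbol J(\boldsymbol h^{(\boldsymbol\theta)})^\top]$ exists and is nonsingular.

**Assumption 4.** Every $q_{\boldsymbol\theta}$ is continuous at $\gamma_1,\dots,\gamma_n$.

**Assumption 5.** The function $q_{\boldsymbol\theta_0}$ is differentiable at $\gamma_1,\dots,\gamma_n$.

All five follow from the hypotheses of [8]:

1. Assumption 1 is contained in Assumptions 1–3 of [8], which also require a continuous density.
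2. Assumptions 2 and 3 are Assumptions 4 and 5 of [8].
3. Assumptions 4 and 5 weaken Assumption 6 of [8], which requires connected supports and differentiable quantile functions. Connected support alone gives Assumption 4, since a jump of $q_{\boldsymbol\theta}$ is a gap in the support. It is not listed in [8, Theorem 2], but the proof uses it in [8, Appendix A.1].

### 3.2 An identity for uniform order statistics

For each $N$, take $N$ independent uniform variables on $(0,1)$, with order statistics $U_{(1)}\le\dots\le U_{(N)}$. The dependence between different values of $N$ is arbitrary. With $\boldsymbol r=(r_1,\dots,r_n)^\top$, set
$$
\boldsymbol V_N=(U_{(r_1)},\dots,U_{(r_n)})^\top,\qquad
\boldsymbol Z_N=\sqrt{N+1}\,\Big(\boldsymbol V_N-\frac{\boldsymbol r}{N+1}\Big).
$$

**Lemma 1.** *Let $\boldsymbol a\in\mathbb R^n$, $W=\boldsymbol a^\top\boldsymbol Z_N$ and $T=\boldsymbol a^\top\boldsymbol K(\boldsymbol V_N)\boldsymbol a$. For every continuously differentiable $\varphi:\mathbb R\to\mathbb C$,*
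$$
\mathbb E[W\varphi(W)]=\mathbb E[T\varphi'(W)].\tag{1}
$$

*Proof.* See Appendix A.1. ∎

A centered Gaussian variable satisfies (1) with its variance in place of $T$. Here $T$ is bounded, which forces $\boldsymbol V_N$ to converge. This makes $T$ asymptotically constant, which forces a Gaussian limit.

**Lemma 2.** *As $N\to\infty$,*

*(a) $\boldsymbol V_N\to\boldsymbol\gamma$ almost surely;*

*(b) $\sqrt N(\boldsymbol V_N-\boldsymbol\gamma)\xrightarrow{d}\mathcal N(\boldsymbol 0,\boldsymbol K(\boldsymbol\gamma))$.*

*Proof.* See Appendix A.2. ∎

### 3.3 Consistency

**Theorem 1 (Strong consistency).** *Let Assumptions 1–4 hold. Almost surely, there is a finite $m_0$ such that*
$$
\lim_{N\to\infty}\hat{\boldsymbol\beta}_{m,N}=\boldsymbol\beta^*\qquad\text{for every }m\ge m_0 .
$$
*In particular, $\bar{\boldsymbol\beta}=\boldsymbol\beta^*$. Moreover, $\bar{\boldsymbol\theta}_0\to\boldsymbol\theta_0$ almost surely as $N\to\infty$.*

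*Proof.* See Appendix A.3. ∎

**Remark 1.** The auxiliary Theorem 1 of [8] expresses $\bar{\boldsymbol\beta}$ without using our Assumption 2. Write $\boldsymbol x_i=\boldsymbol J(\boldsymbol h^{(\tilde{\boldsymbol\theta}_i)})$. Without that assumption, Appendix A.3 gives the inner limit $(\sum_{i\le m}\boldsymbol x_i\boldsymbol x_i^\top)^{-1}\sum_{i\le m}\boldsymbol x_i\tilde{\boldsymbol\theta}_i^\top$. The strong law then gives their formula $\bar{\boldsymbol\beta}=\mathbb E[\boldsymbol x_1\boldsymbol x_1^\top]^{-1}\mathbb E[\boldsymbol x_1\tilde{\boldsymbol\theta}_1^\top]$ whenever the expectations exist. Our theorems do not need this step.

### 3.4 Asymptotic normality

**Theorem 2 (Asymptotic normality).** *Let Assumptions 1–5 hold. Then*
$$
\sqrt N(\bar{\boldsymbol\theta}_0-\boldsymbol\theta_0)\xrightarrow{d}\mathcal N(\boldsymbol 0,\boldsymbol\Sigma_{\rm TS}),\qquad
\boldsymbol\Sigma_{\rm TS}=\boldsymbol G\boldsymbol\Sigma\boldsymbol G^\top,
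$$
*where $\boldsymbol G=\bar{\boldsymbol\beta}^\top\nabla\boldsymbol J(\boldsymbol h^{(\boldsymbol\theta_0)})$ and*
$$
\Sigma_{kl}=q'_{\boldsymbol\theta_0}(\gamma_k)\,q'_{\boldsymbol\theta_0}(\gamma_l)\,\big(\min(\gamma_k,\gamma_l)-\gamma_k\gamma_l\big).\tag{2}
$$

*Proof.* See Appendix A.4. ∎

**Remark 2.** Suppose, as in [8], that $F_{\boldsymbol\theta_0}$ has a continuous density $f$. Differentiating $F_{\boldsymbol\theta_0}(q_{\boldsymbol\theta_0}(u))=u$ gives $q'_{\boldsymbol\theta_0}(\gamma_k)=1/f(q_{\boldsymbol\theta_0}(\gamma_k))>0$. The diagonal of (2) therefore agrees with [8, Eq. (28)]. The off-diagonal entries, which are zero there, are in fact positive.

**Remark 3.** In the setting of Remark 2, $\boldsymbol\Sigma$ is positive definite, because no nontrivial combination of the indicators $\mathbf 1\{U\le\gamma_k\}$ is almost surely constant. Hence $\boldsymbol\Sigma_{\rm TS}$ is positive definite, as [8, Definition 2] asks, exactly when $\boldsymbol G$ has rank $d$. Differentiating Assumption 2 shows that this holds at interior points of $\Theta$ where $\boldsymbol\theta\mapsto\boldsymbol h^{(\boldsymbol\theta)}$ is differentiable. It can fail elsewhere: take the law $\mathcal N(\theta^{1/3},1)$ with $n=1$, $J(z)=z^3$ and $\theta_0=0$.

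### 3.5 Discussion of earlier proofs

The normality argument in [8] has two gaps. It applies Slutsky's theorem to an error stated only to be $o(1)$, where $o_{\mathbb P}(N^{-1/2})$ is needed. It also passes from marginal to joint limits as if the quantiles were independent. The table therefore compares our proof with that of [8] as repaired by either short classical route.

| Step | Repaired proof of [8] | This note |
|---|---|---|
| Almost sure limit of the quantiles | Conversion to counts, then Hoeffding's inequality or the strong law | (1) with $w$ and $w^3$ |
| Joint normal limit | Counts at moving thresholds, or ratios of exponential sums, then the multivariate CLT and control of a remainder | (1) with $e^{\mathrm itw}$ |
| Training limit | Strong law for two moment matrices, then cancellation | Finitely many feature vectors span $\mathbb R^p$ |

Beyond calculus and elementary integration theory, we use only Lévy's continuity theorem and Slutsky's theorem. The first also underlies the usual proof of the CLT, and the second is used in [8] as well.

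## 4 Validation of the Two Corrections

In both examples $\Theta=[1,2]$ and $\pi$ is uniform. The logistic law with location $\theta$ has quantile function $\theta+\log(u/(1-u))$.

**Example 1 (The covariance is not diagonal).** Take logistic observations, $n=2$ and $J(\boldsymbol z)=(z_1+z_2)/2$. All assumptions of [8] hold, with $\beta^*=1$. Since $q_\theta'(1/3)=q_\theta'(2/3)=9/2$, Theorem 2 gives
$$
\boldsymbol\Sigma=\frac94\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad \Sigma_{\rm TS}=\frac{27}{8}.
$$
The diagonal formula of [8] gives $9/4$ instead. That value is even below the Cramér–Rao bound, which is $3$ for this model.

**Example 2 (Assumption 4 cannot be omitted).** Take $n=1$ and $J(z)=z$. Keep the logistic law for $\theta>1$. For $\theta=1$, use a continuous density that is positive exactly on $(0,1)\cup(2,3)$, with mass $1/2$ on each interval. Then $q_\theta(1/2)=\theta$ throughout $\Theta$, so Assumptions 1–5 of [8] hold.

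Almost surely no training parameter equals $1$, so Theorem 1, applied on $(1,2]$, gives $\bar\beta=1$. Now let $\theta_0=1$. The estimate $\bar\theta_0=y^{(0)}_{(\lfloor N/2\rfloor)}$ exceeds $2$ whenever fewer than $\lfloor N/2\rfloor$ observations fall in $(0,1)$. The probability of this event tends to $1/2$, so the estimator is inconsistent. Such divergence of sample quantiles at a gap is known; see [7].

## 5 Conclusions

Strong consistency and asymptotic normality of the quantile-based TS estimator both follow from identity (1), which also supplies the correct covariance. The argument covers vector parameters under hypotheses weaker than those used in the proofs of [8]. Like the theorems of [8], it concerns independent observations. The extension to dependent data sketched there is not treated.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

By symmetry, $(U_{(1)},\dots,U_{(N)})$ is uniformly distributed on the simplex
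$$
S=\{\boldsymbol u:0\le u_1\le\dots\le u_N\le1\}.
$$
Regard $W$ and $T$ as functions on $S$, and define a vector field $\boldsymbol\xi$ by
$$
\xi_j(\boldsymbol u)=\sum_{k=1}^n a_k\,\kappa(u_j,u_{r_k}),\qquad j=1,\dots,N.
$$
This field is tangent to every facet of $S$: we have $\xi_1=0$ when $u_1=0$, $\xi_N=0$ when $u_N=1$, and $\xi_j=\xi_{j+1}$ when $u_j=u_{j+1}$.

On $S$, the function $\kappa(u_j,u_r)$ is the polynomial $u_{\min(j,r)}-u_ju_r$, and
$$
\sum_{j=1}^N\frac{\partial}{\partial u_j}\big(u_{\min(j,r)}-u_ju_r\big)=r-(N+1)u_r .
$$
Hence $\operatorname{div}\boldsymbol\xi=-\sqrt{N+1}\,W$. Also, $\boldsymbol\xi\cdot\nabla W=\sqrt{N+1}\sum_l a_l\xi_{r_l}=\sqrt{N+1}\,T$. Therefore
$$
\operatorname{div}\big(\varphi(W)\boldsymbol\xi\big)=\sqrt{N+1}\,\big(T\varphi'(W)-W\varphi(W)\big).
$$
There is no flux through the boundary, so by the divergence theorem this function integrates to zero over $S$. This is (1). ∎

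### A.2 Proof of Lemma 2

Note that $|r_k/(N+1)-\gamma_k|\le2/(N+1)$.

(a) Let $\boldsymbol a$ be the $k$th unit vector, so that $T=U_{(r_k)}(1-U_{(r_k)})\le1$. Taking $\varphi(w)=w$ and $\varphi(w)=w^3$ in (1) gives
$$
\mathbb E W^2=\mathbb E T\le1,\qquad \mathbb E W^4=3\,\mathbb E[TW^2]\le3 .
$$
Consequently,
$$
\mathbb E\sum_N\Big(V_{N,k}-\frac{r_k}{N+1}\Big)^4\le\sum_N\frac{3}{(N+1)^2}<\infty .
$$
The random series is thus almost surely finite. Its terms tend to zero, so $V_{N,k}\to\gamma_k$ almost surely.

(b) Fix any $\boldsymbol a$ and put $\sigma^2=\boldsymbol a^\top\boldsymbol K(\boldsymbol\gamma)\boldsymbol a$. By (a) and bounded convergence, $\mathbb E|T-\sigma^2|\to0$.

Let $\psi(t)=\mathbb E e^{\mathrm itW}$. Since $W$ is bounded for each $N$, we may differentiate under the expectation. Identity (1) with $\varphi(w)=e^{\mathrm itw}$ then gives $\psi'(t)=-t\,\mathbb E[Te^{\mathrm itW}]$, and so
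$$
\frac{d}{dt}\Big(e^{\sigma^2t^2/2}\psi(t)\Big)=t\,e^{\sigma^2t^2/2}\,\mathbb E\big[(\sigma^2-T)e^{\mathrm itW}\big].
$$
The right side tends to zero uniformly on $[0,1]$. Integrating, with $\psi(0)=1$, yields
$$
\mathbb E e^{\mathrm i\boldsymbol a^\top\boldsymbol Z_N}=\psi(1)\to e^{-\boldsymbol a^\top\boldsymbol K(\boldsymbol\gamma)\boldsymbol a/2}.
$$
By Lévy's theorem, pointwise convergence to this characteristic function gives $\boldsymbol Z_N\xrightarrow{d}\mathcal N(\boldsymbol 0,\boldsymbol K(\boldsymbol\gamma))$. Finally, $\sqrt N(\boldsymbol V_N-\boldsymbol\gamma)=\sqrt{N/(N+1)}\,\boldsymbol Z_N+O(N^{-1/2})$ with a deterministic remainder, which proves (b). ∎

### A.3 Proof of Theorem 1

*Compression.* Fix $\boldsymbol\theta$. Each observation $y_j$ has the law of $q_{\boldsymbol\theta}(U)$ with $U$ uniform, and $F_{\boldsymbol\theta}(q_{\boldsymbol\theta}(u))=u$ because $F_{\boldsymbol\theta}$ is continuous. Hence the variables $U_j=F_{\boldsymbol\theta}(y_j)$ are independent and uniform, and $y_j=q_{\boldsymbol\theta}(U_j)$ almost surely. As $q_{\boldsymbol\theta}$ preserves order, Lemma 2(a) and Assumption 4 give
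$$
\boldsymbol h_N(\boldsymbol y_N^{(\boldsymbol\theta)})=q_{\boldsymbol\theta}(\boldsymbol V_N)\longrightarrow\boldsymbol h^{(\boldsymbol\theta)}\quad\text{almost surely.}\tag{3}
$$

*Training.* The vectors $\boldsymbol x_i=\boldsymbol J(\boldsymbol h^{(\tilde{\boldsymbol\theta}_i)})$ are i.i.d., and by Assumption 3 no proper subspace of $\mathbb R^p$ carries their law. So if the first few span a proper subspace, almost surely a later one falls outside it. Thus $\boldsymbol x_1,\dots,\boldsymbol x_{m_0}$ span $\mathbb R^p$ for some almost surely finite $m_0$.

Let $\boldsymbol X$ and $\boldsymbol X_N$ be the $m\times p$ matrices with rows $\boldsymbol x_i^\top$ and $\boldsymbol J(\boldsymbol h_N(\boldsymbol y_N^{(i)}))^\top$, respectively. Applying (3) conditionally on each $\tilde{\boldsymbol\theta}_i$ shows that, almost surely, $\boldsymbol X_N\to\boldsymbol X$ for every $m$. For $m\ge m_0$, the matrix $\boldsymbol X$ has rank $p$, and so does $\boldsymbol X_N$ for large $N$. By Assumption 2, the regression targets $\tilde{\boldsymbol\theta}_i^\top$ are the rows of $\boldsymbol X\boldsymbol\beta^*$. Hence
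$$
\hat{\boldsymbol\beta}_{m,N}=(\boldsymbol X_N^\top\boldsymbol X_N)^{-1}\boldsymbol X_N^\top\boldsymbol X\boldsymbol\beta^*\longrightarrow\boldsymbol\beta^* .
$$

*Estimation.* By (3) at $\boldsymbol\theta_0$ and Assumption 2, $\bar{\boldsymbol\theta}_0\to\boldsymbol\beta^{*\top}\boldsymbol J(\boldsymbol h^{(\boldsymbol\theta_0)})=\boldsymbol\theta_0$ almost surely. ∎

### A.4 Proof of Theorem 2

Let $\boldsymbol H(\boldsymbol v)=\boldsymbol\beta^{*\top}\boldsymbol J(q_{\boldsymbol\theta_0}(\boldsymbol v))$, so that $\boldsymbol H(\boldsymbol\gamma)=\boldsymbol\theta_0$. By Theorem 1 and (3), $\bar{\boldsymbol\theta}_0=\boldsymbol H(\boldsymbol V_N)$ almost surely. By Assumption 5, $\boldsymbol H$ is differentiable at $\boldsymbol\gamma$ with Jacobian $\boldsymbol G\boldsymbol D$, where $\boldsymbol D=\operatorname{diag}(q'_{\boldsymbol\theta_0}(\gamma_k))$. Therefore
$$
\sqrt N(\bar{\boldsymbol\theta}_0-\boldsymbol\theta_0)=\boldsymbol G\boldsymbol D\,\sqrt N(\boldsymbol V_N-\boldsymbol\gamma)+\boldsymbol\varepsilon_N\,\big\|\sqrt N(\boldsymbol V_N-\boldsymbol\gamma)\big\|,
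$$
where $\boldsymbol\varepsilon_N\to\boldsymbol 0$ almost surely by Lemma 2(a). By Lemma 2(b) and Slutsky's theorem, the right side converges in distribution to a centered Gaussian vector with covariance $\boldsymbol G\boldsymbol D\boldsymbol K(\boldsymbol\gamma)\boldsymbol D\boldsymbol G^\top=\boldsymbol G\boldsymbol\Sigma\boldsymbol G^\top$. ∎

## References

[1] T. Cacoullos, V. Papathanasiou, and S. A. Utev. Variational inequalities with examples and an application to the central limit theorem. *Annals of Probability*, 22:1607–1618, 1994.

[2] C. Döbler. Stein's method of exchangeable pairs for the Beta distribution and generalizations. *Electronic Journal of Probability*, 20(109):1–34, 2015.

[3] T. S. Ferguson. *A Course in Large Sample Theory*. Chapman & Hall, 1996.

[4] H. L. Gan, A. Röllin, and N. Ross. Dirichlet approximation of equilibrium distributions in Cannings models with mutation. *Advances in Applied Probability*, 49:927–959, 2017.

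[5] S. Garatti and S. Bittanti. A new paradigm for parameter estimation in system modeling. *International Journal of Adaptive Control and Signal Processing*, 27(8):667–687, 2013.

[6] J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. *Annals of Mathematical Statistics*, 42:1957–1961, 1971.

[7] R. Hosseini. Divergence of sample quantiles. arXiv:1005.2781, 2010.

[8] B. Lakshminarayanan and C. R. Rojas. On asymptotic analysis of the two-stage approach: Towards data-driven parameter estimation. arXiv:2508.18201, 2025.

[9] F. Mosteller. On some useful "inefficient" statistics. *Annals of Mathematical Statistics*, 17:377–408, 1946.

[10] P. Rosa. Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939, 2026.

[11] R. J. Serfling. *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

[12] C. Stein. *Approximate Computation of Expectations*. Institute of Mathematical Statistics, 1986.

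[13] A. N. Tikhomirov. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications*, 25:790–809, 1980.

[14] A. M. Walker. A note on the asymptotic distribution of sample quantiles. *Journal of the Royal Statistical Society, Series B*, 30:570–575, 1968.
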